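# Additive Regression on Corkscrew Supports: Minimax Exponents and Chained Marginal Integration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of $m_1$ in the additive regression $m_1(T)+m_2(Z)$, where $T$ ranges over an interval, $Z$ has dimension $d-1$ and both components have Hölder smoothness $s$. The covariate density is bounded above and below on a compact support which satisfies the corkscrew condition of Fan and Guerre (2015): every small cube centered in the support contains a cube, $\kappa$ times as wide, which lies in the support. The constant $\kappa$ turns out to determine the rate of convergence. For $d\ge3$ and $\kappa<1/2$, and with the other design constants loose enough, the minimax uniform risk has the exact order $n^{-(s-D)/(2s+d-D)}$ if $s>D$, and does not vanish if $s\le D$. Here $D=\log 2/\log\frac{2-4\kappa}{1-3\kappa}$ for $\kappa<1/3$ and $D=0$ otherwise. For $d=2$ we obtain the same result when $1/3\le\kappa<1/2$, and two-sided bounds when $\kappa<1/3$. The lower bounds hold on fixed, known and connected supports, even for an integrated loss. The upper bounds are attained by an estimator which requires knowledge of neither the support nor $\kappa$.

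*Keywords*: Additive model; Compact support; Cantor set; Minimax lower bound; Marginal integration; Whitney extension.

## 1 Introduction

Additive specifications are often applied to covariates whose support is not a rectangle. This happens in the control function approach of Newey, Powell, and Vella (1999), where one regressor is a residual of another. Triangular supports arise in the related multiplicative model of Lee, Mammen, Nielsen, and Park (2015). A main reason for imposing additivity is the finding of Stone (1985) that, on a rectangle, a component with smoothness $s$ can be estimated at the univariate rate $n^{-s/(2s+1)}$ instead of the $d$-variate rate $n^{-s/(2s+d)}$. It is therefore useful to know what remains of this gain on other supports.

Fan and Guerre (2015) work with a weak support condition, their Assumption X, known in analysis as the interior corkscrew condition. It asks that each small ball centered in the support contain a ball, $\kappa$ times as wide, which lies in the support. They show that local polynomial estimators then keep their usual uniform rate up to the boundary, whatever the value of $\kappa$. In the discussion of their Example 3, they suggest that the marginal integration results obtained for hypercubes by Kong, Linton, and Xia (2010) also extend to these supports. This paper determines how well any procedure can estimate an additive component under their condition.

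Existing results on components use assumptions which make the additive decomposition stable. See Linton and Nielsen (1995) for marginal integration, and Mammen, Linton, and Nielsen (1999) and Horowitz, Klemelä, and Mammen (2006) for smooth backfitting. The closest general result is due to Wahl (2014), who obtains oracle risk bounds for non-product designs when the minimal angle between the two component spaces is positive. Ferrere, Gamboa, and Loubes (2026) give minimax rates for unknown dependent designs with a density bounded below on a cube. Both conditions fail on the supports constructed below. We are not aware of earlier minimax rates for components under the corkscrew condition alone.

Our first contribution is the minimax rate for the component of a scalar covariate. When balls are cubes, $d\ge3$, $\kappa<1/2$ and the other design constants are loose enough, this rate is

$$n^{-\frac{s-D(\kappa)}{2s+d-D(\kappa)}},\qquad D(\kappa)=\begin{cases}\log 2\Big/\log\dfrac{2-4\kappa}{1-3\kappa}&\text{if }\kappa<1/3,\\[2mm] 0&\text{if }\kappa\ge1/3,\end{cases}\tag{1}$$

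provided $s>D(\kappa)$. No estimator is uniformly consistent otherwise. Rectangles have $\kappa=1/2$, which is the largest possible value. Thus any decrease of $\kappa$ restores the full dimension $d$ in the worst case. Below $\kappa=1/3$, a univariate component is harder to estimate, by a power of $n$, than an unrestricted function of all $d$ covariates. These two conclusions do not affect the numbered results of Fan and Guerre, but they rule out the suggested extension. For $d=2$ our bounds match when $\kappa\ge1/3$. For smaller $\kappa$ they leave a gap in the exponent, which is $O(\kappa^2)$ as $\kappa\to0$.

Our second contribution is an estimator which attains (1) in the uniform norm, with no logarithmic factor, when the errors have more than two moments. It applies marginal integration to local polynomial fits over blocks of many sizes and chains the results. The blocks and bandwidths are selected from the observed covariates, without knowledge of the support or of $\kappa$.

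Several ingredients have classical sources. The least favorable components are smoothed Cantor staircases, in the spirit of Whitney (1935). The fact that porosity bounds dimension is standard in fractal geometry, see Salli (1991). Bélisle (1998) shows that the geometry of a support can make the Gibbs sampler, a close relative of backfitting, arbitrarily slow. The main new construction is a support which lies over the extremal Cantor set, has exactly the required constant $\kappa$, and still lets a smooth $m_2$ cancel the staircase.

Section 2 gives the model and two examples. Section 3 states the minimax rate and the lower bounds, and Section 4 describes the estimator. Section 5 concludes, and the proofs are in Section 6.

A few conventions are needed. The norm $\|\cdot\|$ and all distances refer to the maximum norm, and $\mathcal V(x,r)$ is the closed cube with center $x$ and side $2r$. Cubes and boxes are closed and parallel to the axes, and $|I|$ is the length of an interval $I$. The integer $p$ is the largest one strictly smaller than $s$. The class $\Sigma(s,L)$ consists of the functions on a Euclidean space whose derivatives of order $0,\dots,p$ are bounded by $L$, and whose derivatives of order $p$ are $(s-p)$-Hölder with constant $L$. The letters $c,C$ denote positive constants which do not depend on $n$, and $u_n\asymp v_n$ means $c\le u_n/v_n\le C$ for large $n$.

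## 2 Additive Regression and Motivating Examples

Let $d\ge2$ and $X=(T,Z)\in\mathbb R\times\mathbb R^{d-1}$, with support $\mathcal X$. We observe $n$ independent copies of $(X,Y)$, where

$$Y=m_1(T)+m_2(Z)+\varepsilon,\qquad m_1(0)=0.\tag{2}$$

On a box contained in $\mathcal X$, the regression function determines $m_1$ up to a constant. Recovering $m_1$ everywhere requires matching these constants from box to box. The next examples explain informally why this is costly.

**Example 1: A double cone.** Let $\mathcal X$ consist of two narrow cones around the diagonal which meet at their vertex. Let $g$ be a smooth step of width $h$ and height $h^s$ located at the vertex. Add $g(t)$ to $m_1$ and subtract $g(z_1)$ from $m_2$. This shifts $m_1$ by $h^s$ over half of its domain, but changes the regression function only on a set with volume of order $h^d$. The change cannot be reliably detected when $nh^{2s+d}$ is small.

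**Example 2: A Cantor chain.** Take a Cantor set of dimension $D$, and let $\mathcal X$ be the closure of the union of the cubes $G^d$ over its gaps $G$. There are now about $h^{-D}$ places where such a step can be hidden. The steps add up to $h^{s-D}$, and they cannot be reliably detected when $nh^{2s+d-D}$ is small. This leads to a rate of the form (1).

## 3 The Minimax Risk of an Additive Component

### 3.1 Main assumptions

**Assumption X** *(Support). (i) $X$ has a density $f$ with $1/\bar f\le f\le\bar f$ on $\mathcal X$. (ii) For every $x\in\mathcal X$ and $\epsilon\in(0,\kappa_0]$, there is an $x'$ such that*

$$\mathcal V(x',\kappa\epsilon)\subset\mathcal V(x,\epsilon)\cap\mathcal X.$$

*(iii) $\mathcal X\subset[-2,2]^d$, and its projection on the first axis is $[0,1]$.*

**Assumption S** *(Smoothness). $m_1$ and $m_2$ belong to $\Sigma(s,L)$, where $s,L>0$.*

**Assumption E** *(Errors). $\mathbb E[\varepsilon|X]=0$ and $\mathbb E[|\varepsilon|^q|X]\le\sigma^q$, where $q>2$ and $\sigma>0$.*

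Assumption X-(ii) is condition (13) of Fan and Guerre (2015), with $\kappa$ for their $\kappa_1$. The exact formula (1) is specific to the maximum norm. However, the condition for either the maximum or the Euclidean norm implies the other one with $\kappa/\sqrt d$, so all our examples also satisfy the Euclidean version. Taking $x$ with first coordinate $1$ shows that $\kappa\le1/2$. Part (iii) excludes the trivial loss of identification caused by a hole in the range of $T$.

### 3.2 The rate

Fix the constants in these assumptions and let $\mathcal P(\kappa)$ be the resulting set of distributions in (2). Define

$$\mathcal R_n(\kappa)=\inf_{\widehat m}\sup_{\mathcal P(\kappa)}\mathbb E\sup_{t\in[0,1]}|\widehat m(t)-m_1(t)|,\qquad r_n(D)=\begin{cases}n^{-\frac{s-D}{2s+d-D}}&\text{if }s>D,\\ 1&\text{if }s\le D.\end{cases}$$

**THEOREM 3.1** *Let $0<\kappa<1/2$. Suppose that $\kappa_0$ is small enough and $\bar f$ is large enough, given $\kappa$ and $d$. If $d\ge3$, or if $d=2$ and $\kappa\ge1/3$, then*

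$$\mathcal R_n(\kappa)\asymp r_n(D(\kappa)).$$

*If $d=2$ and $\kappa<1/3$, then for large $n$,*

$$c\,r_n\!\left(D\!\left(\frac{\kappa}{1-\kappa}\right)\right)\le\mathcal R_n(\kappa)\le C\,r_n(D(\kappa)).$$

The theorem follows from Theorems 3.2 and 4.1 below. The conditions on $\kappa_0$ and $\bar f$ only ensure that the class contains the supports of Theorem 3.2. Table 1 gives some values. For comparison, the univariate exponent for $s=2$ is $0.4$.

| $\kappa$ | $[1/3,1/2)$ | $1/4$ | $1/5$ | $\to0$ |
|---|---|---|---|---|
| $D(\kappa)$ | $0$ | $1/2$ | $\log2/\log3$ | $\to1$ |
| Minimax exponent | $0.286$ | $0.231$ | $0.215$ | $\to0.167$ |

**Table 1: The exponent in (1) for $s=2$ and $d=3$**

### 3.3 The lower bounds

The slow rate is not caused by the uniform loss, the normalization $m_1(0)=0$, or ignorance of the design. Let $X$ be uniform on a known set $\mathcal X$, let $P_T$ be the distribution of $T$, and let $\varepsilon$ be centered normal, independent of $X$, with $\mathbb E|\varepsilon|^q=\sigma^q$. Define

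$$|g|_*=\inf_{\gamma\in\mathbb R}\int|g-\gamma|\,dP_T,\qquad \underline{\mathcal R}_n(\mathcal X)=\inf_{\widehat m}\sup_{m_1,m_2}\mathbb E\,|\widehat m-m_1|_*,$$

where the supremum is over the components in (2) which satisfy Assumption S. The loss $|\cdot|_*$ is at most the uniform loss.

**THEOREM 3.2** *Let $0<\kappa<1/2$. In each case below there is a connected set $\mathcal X$, depending only on $\kappa$ and $d$, whose uniform distribution satisfies Assumption X for some $\kappa_0,\bar f$, and such that the stated bound holds for every $s,L>0$ and all large $n$.*

*(i) If $d\ge3$, then $\underline{\mathcal R}_n(\mathcal X)\ge c\,r_n(D(\kappa))$.*

*(ii) If $d\ge2$, then $\underline{\mathcal R}_n(\mathcal X)\ge c\,r_n(D(\kappa/(1-\kappa)))$, even if $m_2$ is known to depend only on the first coordinate of $Z$.*

Part (ii) covers the model which is additive in all $d$ coordinates. Since the errors are independent of $X$, each conditional quantile equals $m_1+m_2$ up to a constant, so both bounds also apply to additive quantile regression.

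Part (ii) uses the supports of Examples 1 and 2. The Cantor chain does not reach $D(\kappa)$, because the off-diagonal corners of a cube $G^d$ are too far from all larger cubes. In part (i), the larger pieces receive flanges which extend toward these corners. The third dimension lets the flanges pass by the smaller pieces without touching them.

These supports have disconnected interiors. When $\mathcal X$ is the closure of a connected open set, $m_1$ is identified for every $s>0$, since $g_1(t)+g_2(z)=0$ forces $g_1(t)$ to be locally constant on that open set. The next result shows that the slow exponents persist.

**Proposition 3.3** *Let $d\ge2$ and $0<D<1$. There is a set $\mathcal X$, the closure of a connected open set, whose uniform distribution satisfies Assumption X for some $\kappa,\kappa_0,\bar f$, and such that, for every $s,L>0$ and all large $n$,*

$$\underline{\mathcal R}_n(\mathcal X)\ge c\,r_n(D)(\log n)^{-d-1}.$$

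## 4 Chained Marginal Integration

### 4.1 The estimator

Let $J$ and $\Lambda$ be positive integers, $h=2^{-J}$ and $\eta=\min\{s,1-2/q\}/(2d)$. For $j=0,\dots,J$, set

$$w_j=2^jh,\qquad b_j=2^{-\lceil\eta j\rceil}h,\qquad M_j=w_j/b_j,\qquad v_j=\frac1{nb_j^dM_j^{d-1}}.$$

Here $w_j$ is a block size and $b_j$ is the corresponding bandwidth.

*Local fits.* A *cell* is a dyadic cube $Q\subset\mathbb R^d$. If it has side $b$ and center $x_Q$, its *window* is $\mathcal V(x_Q,b)$. Let $U(x)$ be the vector of monomials of degree at most $p$. The cell is *regular* if its window contains at most $\Lambda nb^d$ observations and the smallest eigenvalue of

$$\sum_{X_i\in\mathcal V(x_Q,b)}U\!\left(\frac{X_i-x_Q}{b}\right)U\!\left(\frac{X_i-x_Q}{b}\right)'\tag{3}$$

is at least $nb^d/\Lambda$. In this case $\widehat\mu_Q$ denotes the least squares polynomial of degree at most $p$ fitted in the window.

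*Marginal integration.* A *block of level $j$* is a pair $(I,\mathcal B)$. Here $I\subset[0,1]$ is an interval with endpoints in $b_j\mathbb Z$ and $0<|I|\le w_j$, and $\mathcal B$ is a set of $M_j^{d-1}$ dyadic cubes of side $b_j$ in $\mathbb R^{d-1}$. We require all cells of side $b_j$ in $I\times B$, $B\in\mathcal B$, to be regular. The block estimates $m_1$ on $I$, up to a constant, by

$$\widetilde m(t)=\frac1{M_j^{d-1}}\sum_{B\in\mathcal B}\widehat\mu_{I(t)\times B}(t,z_B),$$

where $z_B$ is the center of $B$ and $I(t)$ is the leftmost dyadic subinterval of $I$ of length $b_j$ which contains $t$.

*Chaining.* A dyadic interval of length $w_j$ is *admissible* if it is the union of one or two non-overlapping intervals which carry blocks of level $j$. The pair $(J,\Lambda)$ is *feasible* if the admissible intervals cover $[0,1]$. The maximal admissible intervals then tile $[0,1]$. Choose their blocks by a fixed rule. This gives intervals $[t_{k-1},t_k]$ with $0=t_0<\dots<t_N=1$, and estimators $\widetilde m_k$. Set

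$$\widehat m_{J,\Lambda}(t)=\sum_{k:\,t_{k-1}<t}\big[\widetilde m_k(\min\{t,t_k\})-\widetilde m_k(t_{k-1})\big].$$

*Selection.* Let $N_j$ be the number of these blocks which have level $j$, and put

$$\Gamma(J,\Lambda)=\Lambda^2\sum_{j=0}^J\left(N_jb_j^s+M_j^{1/q}(N_jv_j)^{1/2}\right).$$

Feasibility and $\Gamma$ depend only on the covariates. Select the first feasible pair in $\{1,\dots,n\}^2$ which minimizes $\Gamma$. The estimator $\widehat m_1$ is the corresponding $\widehat m_{J,\Lambda}$, truncated to $[-L,L]$. If no pair is feasible, set $\widehat m_1=0$.

### 4.2 The risk

**THEOREM 4.1** *Let $d\ge2$ and $0<\kappa<1/2$. For any $\kappa_0$ and $\bar f$,*

$$\sup_{\mathcal P(\kappa)}\mathbb E\sup_{t\in[0,1]}|\widehat m_1(t)-m_1(t)|\le C\,r_n(D(\kappa)).$$

The estimator uses only $s$, $q$ and $L$. Larger blocks have slightly smaller bandwidths, which makes the biases summable over levels even when $D(\kappa)=0$.

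At $\kappa=1/2$ a bounded number of blocks is enough, and the univariate rate returns under a smoothness condition.

**Proposition 4.2** *If $2\le d<2s+1$, there is an estimator $\widehat m$ such that*

$$\sup_{\mathcal P(1/2)}\ \sup_{t\in[0,1]}\mathbb E|\widehat m(t)-m_1(t)|\le Cn^{-s/(2s+1)}.$$

This pointwise risk dominates the risk for $|\cdot|_*$. By Theorem 3.2, the proposition therefore fails for every $\kappa<1/2$ when $\kappa_0$ and $\bar f$ are as in Theorem 3.1.

## 5 Conclusion

The corkscrew condition supplies enough observations near each point, which is what local polynomial estimation needs. An additive component also requires constants to be carried across the support, and errors accumulate at every bottleneck. The condition permits about $h^{-D(\kappa)}$ bottlenecks of width $h$, and for $d\ge3$ this count gives the minimax rate. We have not determined the exact exponent for $\kappa<1/3$ when $d=2$ or when $m_2$ is itself additive. Our upper bounds are proved for mean regression only.

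## 6 Proof section

Throughout, set

$$a=\frac{\kappa}{1-2\kappa},\qquad \bar w=2\kappa\kappa_0,$$

with $1/a=0$ if $\kappa=1/2$. Note that $a<1$ exactly when $\kappa<1/3$. In that case put $\lambda=(1-a)/2$, so that $2\lambda^{D(\kappa)}=1$.

**Lemma 6.1** *Let $\mathcal X$ be compact and $\kappa\le1/2$. Assumption X-(ii) is equivalent to the following property, which need only be checked on a dense subset of $\mathcal X$.*

*(C) For every $x\in\mathcal X$ and $0<w\le\bar w$, there is a box in $\mathcal X$, with all sides at least $w$, whose distance from $x$ is at most $w/(2a)$.*

**Proof of Lemma 6.1.** Put $\epsilon=w/(2\kappa)\ge w$. Arguing coordinatewise, a cube of side $w$ lies in $\mathcal V(x,\epsilon)$ if and only if its distance from $x$ is at most $\epsilon-w=w/(2a)$. A box with sides at least $w$ is a union of cubes of side $w$. This gives the equivalence. The last claim holds because a limit of cubes of side $w$ in $\mathcal X$ is again such a cube. □

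### 6.1 Theorem 4.1 and Proposition 4.2

A *$w$-shadow* is the projection on the first axis of a cube of side $w$ contained in $\mathcal X$. Let $\mathcal E_w$ be the set of points of $[0,1]$ which lie in no $w$-shadow. In this subsection $D=D(\kappa)$, and constants are uniform over $\mathcal P(\kappa)$.

**Lemma 6.2** *If $\kappa<1/2$, then for every dyadic $w\le1$, the set $\mathcal E_w$ meets at most $Cw^{-D}$ dyadic intervals of length $w$.*

**Proof of Lemma 6.2.** We may assume $w\le\bar w$. Put $\delta=w/a$. Let $S\subset\mathcal E_w$ have at least two points, mutual distances at least $\delta$, and diameter $\Delta\le\bar w/a$. Then $w\le a\Delta\le\bar w$.

Apply (C), with side $a\Delta$, at a point of $\mathcal X$ whose first coordinate is the midpoint of $[\min S,\max S]$. This gives an $a\Delta$-shadow within distance $\Delta/2$ of the midpoint, so it meets $[\min S,\max S]$. It is a union of $w$-shadows, so it contains no point of $S$. Hence it lies strictly between $\min S$ and $\max S$. This is impossible if $a\ge1$, in which case no such $S$ exists.

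If $a<1$, the shadow splits $S$ into two nonempty sets whose diameters satisfy $\Delta_1+\Delta_2\le2\lambda\Delta$. By concavity,

$$\Delta_1^D+\Delta_2^D\le2(\lambda\Delta)^D=\Delta^D.\tag{4}$$

We show by induction on $\#S$ that

$$\#S\le C_0(\Delta/\delta)^D,\qquad C_0=\max\left\{2,\frac1{1-(2\lambda)^D}\right\}.$$

If both parts are singletons, this follows from $\Delta\ge\delta$. If neither is, it follows from (4). If exactly one is, then $\#S\le1+C_0(2\lambda\Delta/\delta)^D\le C_0(\Delta/\delta)^D$.

Now divide $[0,1]$ into a bounded number of intervals of length at most $\bar w/a$. For either range of $a$, a subset of $\mathcal E_w$ with mutual distances at least $\delta$ has at most $Cw^{-D}$ points. The intervals of radius $\delta$ around a maximal such subset cover $\mathcal E_w$, and each meets a bounded number of dyadic intervals of length $w$. □

The next lemma is the argument of Lemmas 4.1 and 7.1 in Fan and Guerre (2015), with a probability bound.

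**Lemma 6.3** *There is an integer $\Lambda_0$ such that, for dyadic $b\le\min\{1,\kappa_0\}$, all cells of side $b$ which meet $\mathcal X$ are regular for $\Lambda=\Lambda_0$, with probability at least $1-Cb^{-d}\exp(-cnb^d)$.*

**Proof of Lemma 6.3.** If $x\in Q\cap\mathcal X$, the window of $Q$ contains $\mathcal V(x,b/2)$, and hence a cube of side $\kappa b$ in $\mathcal X$. The expectation of (3) therefore dominates $nb^d\bar f^{-1}\int_{Q'}UU'$ for some cube $Q'\subset[-1,1]^d$ of side $\kappa$. This integral is positive definite, and by compactness its smallest eigenvalue is bounded below uniformly in $Q'$.

Each entry of (3), including the number of observations, is a sum of $n$ independent variables bounded by $1$. Each of these is nonzero with probability at most $\bar f(2b)^d$. Bernstein's inequality and a union bound over $O(b^{-d})$ cells give the result. □

**Lemma 6.4** *For every feasible pair,*

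$$\mathbb E\Big[\sup_{t\in[0,1]}|\widehat m_{J,\Lambda}(t)-m_1(t)|\ \Big|\ X_1,\dots,X_n\Big]\le C\,\Gamma(J,\Lambda),$$

*where $C$ depends only on $d,s,L,q,\sigma$.*

**Proof of Lemma 6.4.** All expectations are conditional on the covariates. For a regular cell $Q$ of side $b$ and $x\in Q$, the fit $\widehat\mu_Q(x)$ is linear in the responses. It has at most $\Lambda nb^d$ nonzero weights, each bounded by $C\Lambda/(nb^d)$. It reproduces polynomials of degree $p$, so Taylor's formula bounds its bias by $C\Lambda^2b^s$. Its squared weights sum to at most $C\Lambda^3/(nb^d)$.

Consider a block $k$ of level $j$. The average of the $m_2(z_B)$ cancels in $\widetilde m_k(t)-\widetilde m_k(t_{k-1})$, which thus estimates $m_1(t)-m_1(t_{k-1})$ with bias at most $C\Lambda^2b_j^s$. Summing over blocks gives the first term of $\Gamma$.

Write $\xi_k(t)=\widetilde m_k(t)-\mathbb E\widetilde m_k(t)=\sum_i\omega_i(t)\varepsilon_i$. For fixed $t$, an observation lies in at most $3^{d-1}$ of the windows used, so $\sum_i\omega_i(t)^2\le C\Lambda^3v_j$. The Marcinkiewicz–Zygmund and Minkowski inequalities give

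$$\big(\mathbb E|\xi_k(t)|^q\big)^{1/q}\le C\sigma\Big(\sum_i\omega_i(t)^2\Big)^{1/2}\le C\Lambda^{3/2}v_j^{1/2}.\tag{5}$$

On each of at most $M_j$ subintervals, $\xi_k$ is a polynomial of degree at most $p$. It is bounded there by a constant times its largest absolute value at $p+1$ equally spaced interior points. Hence $\Xi_k=\sup_t|\xi_k(t)|$ satisfies

$$\mathbb E\,\Xi_k^2\le(\mathbb E\,\Xi_k^q)^{2/q}\le C\Lambda^3M_j^{2/q}v_j.\tag{6}$$

The noise in $\widehat m_{J,\Lambda}(t)$ consists of complete increments $\xi_k(t_k)-\xi_k(t_{k-1})$ and at most one incomplete increment. The latter is at most $2\sum_j(\sum_{k\text{ of level }j}\Xi_k^2)^{1/2}$, whose expectation is at most $C\Gamma$ by (6).

For the complete increments, number the blocks of level $j$ from left to right and split them into three classes by their number modulo $3$. Intervals in one class are at least $2b_j$ apart. A block only uses observations with $T_i$ within $b_j/2$ of its interval, so the increments in a class are independent and centered. By Doob's inequality and (5), the expected maximum of their absolute partial sums is at most $C\Lambda^{3/2}(N_jv_j)^{1/2}$. Summing over classes and levels ends the proof. □

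**Proof of Theorem 4.1.** The loss is at most $2L$, so assume that $s>D$ and that $n$ is large. Take $\Lambda=\Lambda_0$ and $h=2^{-J}\asymp n^{-1/(2s+d-D)}$. Since $b_j\ge h^{1+\eta}/2$ and $\eta d\le s/2$, we have $nb_j^d\ge ch^{-s/2}$. By Lemma 6.3, all cells of sides $b_0,\dots,b_J$ which meet $\mathcal X$ are regular, outside an event whose probability decreases faster than any power of $n$. Assume from now on that they are regular.

Every dyadic interval of length $h$ in $[0,1]$ is admissible, because $M_0=1$ and some cell above it meets $\mathcal X$. So $(J,\Lambda_0)$ is feasible.

We claim that a dyadic interval $I=[u,u+w_j]\subset[0,1]$ which avoids $\mathcal E_{w_j}$ is admissible. Every $w_j$-shadow which meets $I$ contains an endpoint of $I$. Consider the points of $I$ which share a $w_j$-shadow with $u$, and those which share one with $u+w_j$. These two sets are nonempty, cover $I$, and are closed because $\mathcal X$ is compact. They therefore have a common point $t$. Hence there are cubes $B_-,B_+\subset\mathbb R^{d-1}$ of side $w_j$ with

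$$[u,t]\times B_-\subset\mathcal X,\qquad[t,u+w_j]\times B_+\subset\mathcal X.$$

Round $t$ down to $t^*\in b_j\mathbb Z$. For each sign, choose $M_j^{d-1}$ dyadic cubes of side $b_j$ which meet $B_\pm$. All the resulting cells, over $[u,t^*]$ and $[t^*,u+w_j]$ respectively, meet $\mathcal X$. After discarding a degenerate interval, this proves the claim.

The parent of a maximal admissible interval of level $j<J$ must therefore meet $\mathcal E_{w_{j+1}}$. Lemma 6.2 gives $N_j\le Cw_j^{-D}\le Ch^{-D}$, and clearly $N_J\le2$. Since $M_j\ge2^j$ and $d\ge2$,

$$N_jb_j^s\le C2^{-\eta sj}h^{s-D},\qquad N_jM_j^{2/q}v_j\le\frac{C\,2^{-j(1-2/q-\eta d)}}{nh^{d+D}}.$$

Both bounds decrease geometrically in $j$, so

$$\Gamma(J,\Lambda_0)\le C\left(h^{s-D}+(nh^{d+D})^{-1/2}\right)\le Cr_n(D).$$

The selected pair depends only on the covariates and has no larger $\Gamma$. Truncation does not increase the error, so Lemma 6.4 gives the theorem. □

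**Proof of Proposition 4.2.** When $\kappa=1/2$, (C) shows that $\mathcal E_w$ is empty for $w\le\bar w$. Fix a dyadic $w\le\min\{1,\bar w\}$ and a dyadic $b\asymp n^{-1/(2s+1)}$. Use the construction of Section 4.1 with $\Lambda=\Lambda_0$ and the single level $(w_j,b_j)=(w,b)$, with the same truncation and default value.

Since $d<2s+1$, $nb^d$ grows like a power of $n$. By Lemma 6.3 and the claim above, all dyadic intervals of length $w$ are admissible outside an event of negligible probability. There are then at most $2/w$ blocks. Each contributes a bias $O(b^s)$ and, by (5), a standard deviation $O((nb)^{-1/2})$ at any fixed $t$. □

### 6.2 Theorem 3.2

We use the two-point method, see Tsybakov (2009, Chapter 2).

**Lemma 6.5** *Fix $\mathcal X$. Suppose that $g_1,g_2\in\Sigma(s,C)$ satisfy $g_1(0)=0$ and $\int_{\mathcal X}(g_1(t)+g_2(z))^2\,dt\,dz\le C/n$. Then $\underline{\mathcal R}_n(\mathcal X)\ge c|g_1|_*$.*

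**Proof of Lemma 6.5.** Compare $(m_1,m_2)=(0,0)$ with $\theta(g_1,g_2)$. For a small constant $\theta>0$, both satisfy Assumption S and the Kullback–Leibler divergence between the sample distributions is at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The two losses of any estimate add up to at least $\theta|g_1|_*$, so the two risks add up to at least $\theta|g_1|_*/2$. □

Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. Our functions $g_1$ will satisfy, for some $h\le1$,

$$|g_1|\le C,\qquad|g_1^{(k)}|\le Ch^{s-k}\ \ (1\le k\le p+1),\qquad|g_1(t)-g_1(t')|\le C|t-t'|^s\ \text{ if }|t-t'|\ge h.\tag{7}$$

This implies $g_1\in\Sigma(s,C')$. Indeed, the bound on $g_1^{(p+1)}$ handles increments shorter than $h$. Longer increments are handled by the bound on $g_1^{(p)}$ if $p\ge1$, and by the last inequality if $p=0$.

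For $s<D<1$ we have $\Sigma(D,L/2)\subset\Sigma(s,L)$. To prove a lower bound $r_n(D)$ we may therefore assume $s\ge D$.

**Step 1: the double cone.** Let $o=(1/2,\dots,1/2)$, and let $\mathcal X$ be the union of the cubes $o\pm[(1-2\kappa)r,r]^d$, $0\le r\le1/2$. Take $x$ in the cube with index $r$, whose side is $2\kappa r$. If $w\le2\kappa r$, this cube verifies (C). If $2\kappa r<w\le\kappa$, use the cube with the same sign and index $w/(2\kappa)$. Its distance from $x$ is at most $(1-2\kappa)w/(2\kappa)=w/(2a)$.

Take $h=n^{-1/(2s+d)}$, $g_1(t)=h^s\psi((t-1/2)/h)$ and $g_2(z)=-g_1(z_1)$. Then (7) holds. On $\mathcal X$, the sum $g_1+g_2$ is bounded by $h^s$ and vanishes outside $\mathcal V(o,h/(1-2\kappa))$. Also $|g_1|_*\ge ch^s$. Lemma 6.5 gives the bound $cr_n(0)$. This proves (i) for $\kappa\ge1/3$ and (ii) for $\kappa\ge1/4$.

**Step 2: the staircase.** Let $0<a<1$, $\lambda=(1-a)/2$ and $2\lambda^D=1$. Put $\ell_k=\lambda^k/(1+2a/\lambda)$ for $k\ge-1$. The *Cantor interval* of level $0$ has length $\ell_0$ and is centered in $[0,1]$. Each Cantor interval of level $k$ splits into two Cantor intervals of level $k+1$, separated by a middle *gap of level $k$*. The two end pieces of $[0,1]$ are the gaps of level $-1$.

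Gaps are taken closed. A gap of level $k$ has length $a\ell_k$. A Cantor interval of level $i$ has length $\ell_i$, and has on each side an adjacent gap of level less than $i$.

Choose $\nu$ such that $h=\ell_\nu\asymp n^{-1/(2s+d-D)}$, and set

$$g_1(t)=h^s\sum_K\psi\!\left(\frac{t-\min K}{h}\right),\tag{8}$$

where $K$ runs over the $2^\nu\asymp h^{-D}$ Cantor intervals of level $\nu$. An interval of length $r\ge h$ meets at most $C(r/h)^D$ of them. To see this, take the smallest $k\ge0$ with $\ell_k\le r$. The interval meets a bounded number of Cantor intervals of level $k$, and each contains $(\ell_k/h)^D$ intervals of level $\nu$. Since $h^s(r/h)^D\le r^s$, (7) holds.

The function $g_1$ takes a constant value $g_1(G)$ on each gap $G$ of level less than $\nu$. Its values on the two gaps of level $-1$ are $0$ and $2^\nu h^s$. These two gaps have positive $P_T$-measure for the supports below, so

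$$|g_1|_*\ge ch^{s-D}\asymp r_n(D).$$

By Lemma 6.5, it remains to find a support and a $g_2\in\Sigma(s,C)$ such that, almost everywhere on $\mathcal X$,

$$|g_1+g_2|\le Ch^s,\quad\text{and }g_1+g_2=0\text{ outside a set of volume at most }Ch^{d-D}.\tag{9}$$

**Step 3: the Cantor chain.** Let $\kappa<1/4$. Apply Step 2 with $a'=a/(1-a)<1$ in place of $a$. The corresponding dimension is $D(\kappa/(1-\kappa))$. Let $\mathcal X$ be the closure of $\bigcup_GG^d$. It is connected, since it contains the diagonal of $[0,1]^d$.

We check (C) for $x\in G^d$ and $w\le a'\ell_{-1}$. If $w\le|G|$, use $G^d$. Otherwise choose $i\ge0$ with $a'\ell_i<w\le a'\ell_{i-1}$, and let $K$ be the Cantor interval of level $i$ containing $G$. One of the two gaps $H$ adjacent to $K$ is within $(1+a')\ell_i/2$ of every point of $G$. This distance is less than $(1+a')w/(2a')=w/(2a)$, and $|H|\ge w$. So $H^d$ verifies (C).

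Take $g_2(z)=-g_1(z_1)$. On $\mathcal X$, the sum $g_1+g_2$ vanishes outside the cubes $K^d$ of level $\nu$, and is bounded by $h^s$ on them. This gives (9) and completes the proof of (ii).

**Step 4: the extremal support.** Let $d\ge3$ and $\kappa<1/3$, and apply Step 2 with $a=\kappa/(1-2\kappa)$. Put

$$\rho=\max\left\{\frac14+\frac\lambda2,\ \frac a{2-2\lambda}\right\}.$$

Since $a=1-2\lambda$ and $0<\lambda<1/2$,

$$a\le2\rho<1,\qquad\rho-\frac\lambda2\ge\frac14,\qquad(1-\lambda)(1-\rho)\le\frac12,\qquad8a\lambda\le1.\tag{10}$$

For a gap $G$ of level $k$, let $F_G\subset\mathbb R^2$ be the union of the *core* $G\times[-\rho\ell_k,\rho\ell_k]$ and the *flanges*

$$\left\{(z_1,z_2):\ \operatorname{dist}(z_1,G)\le\rho\ell_i,\quad\ell_i/2\le\pm z_2\le\rho\ell_k\right\},\qquad i>k.$$

The set $F_G$ is compact and connected, and its points satisfy

$$\operatorname{dist}(z_1,G)\le\rho\ell_{k+1},\qquad|z_2|\le\rho\ell_k.\tag{11}$$

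Define

$$\mathcal X_G=G\times F_G\times[0,|G|]^{d-3},\qquad\mathcal X=\overline{\textstyle\bigcup_G\mathcal X_G}.$$

The closure adds only points above the Cantor set, which form a null set. The set $\mathcal X$ is connected, since it contains the segment $\{(t,t,0,\dots,0):t\in[0,1]\}$. It lies in $[-2,2]^d$, since $\ell_{-1}<2$.

Each $\mathcal X_G$ is the union of a core box and of flange boxes. By (10), the sides of the core box are at least $|G|$, and those of a flange box are at least $\min\{|G|,\ell_k/4\}$.

We now check (C) for $x=(t,z)\in\mathcal X_G$ and $w\le a\ell_{-1}$. It suffices to find a gap $H$, of level $k'$ say, with $|H|\ge w$ and such that

- (a) the core box of $\mathcal X_H$ is within $\ell_{k'+1}$ of $x$;
- (b) a core or flange box of $\mathcal X_H$ is within $w/(2a)$ of $x$.

Indeed, if $w\le\ell_{k'}/4$, the box in (b) has all sides at least $w$. If $w>\ell_{k'}/4$, then (10) gives $w/(2a)>\ell_{k'}/(8a)\ge\ell_{k'+1}$, and the box in (a) can be used.

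If $w\le|G|$, take $H=G$. Then (a) follows from (11), and (b) is trivial.

If $w>|G|$, choose $i\in\{0,\dots,k\}$ with $a\ell_i<w\le a\ell_{i-1}$, and let $K$ be the Cantor interval of level $i$ containing $G$. By symmetry, assume that $t$ is in the left half of $K$. Let $H$ be the gap adjacent to $K$ on the left, so that $k'<i$ and $|H|\ge w$. The gap $G$ is the middle gap of $K$ or lies to its left, so all its points are within $(1-\lambda)\ell_i$ of $H$. With (11), this gives

$$\operatorname{dist}(t,H)\le\ell_i/2,\qquad\operatorname{dist}(z_1,H)\le(1-\lambda+\rho\lambda)\ell_i,\qquad|z_2|\le\rho\ell_i.$$

The other coordinates of $x$ lie in $[0,|H|]$. Since $\ell_i\le\ell_{k'+1}$, (a) holds.

For (b), take the flange of $H$ with index $i$ and with the sign of $z_2$. Its distance from $x$ is at most $\ell_i/2$ in the coordinates $t$ and $z_2$. In the coordinate $z_1$ it is at most

$$(1-\lambda+\rho\lambda-\rho)\ell_i=(1-\lambda)(1-\rho)\ell_i\le\ell_i/2.$$

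Since $\ell_i/2<w/(2a)$, (b) holds. Thus $\mathcal X$ satisfies Assumption X with the constant $\kappa$.

**Step 5: separation.** We show that distinct gaps satisfy

$$\operatorname{dist}(F_G,F_{G'})\ge(1/2-\rho)\operatorname{dist}(G,G').\tag{12}$$

Let their levels be $k\le k'$, and put $\Delta=\operatorname{dist}(G,G')$. A Cantor interval of level $k'+1$ lies between them, so $\Delta\ge\ell_{k'+1}$. Take $z\in F_G$ and $z'\in F_{G'}$. By (11), $\operatorname{dist}(z_1',G')\le\rho\Delta$.

If $z$ is in the core, or in a flange with $\ell_i\le\Delta$, then $\operatorname{dist}(z_1,G)\le\rho\Delta$ and so $|z_1-z_1'|\ge(1-2\rho)\Delta$. Otherwise $z$ is in a flange with $\ell_i>\Delta$, which forces $i\le k'$. Then

$$|z_2-z_2'|\ge\ell_i/2-\rho\ell_{k'}\ge(1/2-\rho)\ell_i\ge(1/2-\rho)\Delta.$$

This proves (12).

**Step 6: cancelling the staircase.** We use the following case of Whitney's extension theorem (Stein, 1970, Chapter VI, Theorem 4, for a jet whose terms of positive order vanish). Let $F\subset\mathbb R^2$ be closed, and let $\phi:F\to\mathbb R$ satisfy $|\phi|\le A$ and $|\phi(z)-\phi(z')|\le A\|z-z'\|^s$. Then $\phi$ has an extension in $\Sigma(s,C_sA)$ whose derivatives of order $1,\dots,p$ vanish on $F$. The constant $C_s$ does not depend on $F$.

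Let $F$ be the union of the $F_G$ over the gaps of level less than $\nu$, and set $\phi=-g_1(G)$ on $F_G$. Two such gaps are at least $h$ apart. Hence (7) and (12) verify the hypothesis, with $A$ independent of $n$. Let $g_2$ be the extension, viewed as a function of $z\in\mathbb R^{d-1}$ through $(z_1,z_2)$. Then $g_1+g_2=0$ on $\mathcal X_G$ for every gap of level less than $\nu$.

Any other gap $G$ lies in a Cantor interval $K$ of level $\nu$. Let $H$ be a gap adjacent to $K$, and let $(t,z)\in\mathcal X_G$. Then $|g_1(t)-g_1(H)|\le h^s$. By (11), $(z_1,z_2)$ is within $2h$ of $H\times\{0\}\subset F_H$, so Taylor's formula gives $|g_2(z)+g_1(H)|\le Ch^s$. Finally, the sets $\mathcal X_G$ with $G\subset K$ all lie in one cube of side $Ch$, and there are $2^\nu\asymp h^{-D}$ intervals $K$. This gives (9) and completes the proof of (i). □

### 6.3 Proposition 3.3

Assume again $s\ge D$. Let $2\lambda^D=1$ and $a=1-2\lambda$. Use the Cantor construction with $\ell_k=\lambda^k$ and initial interval $[0,1]$, so that there are no gaps of level $-1$. Let $\mathcal I$ consist of the gaps and of the intervals $[u-e^{-1/u},u]$, $0<u\le1$. Note that $e^{-1/u}\le u/2$.

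Let $O$ be the union of the interiors of the cubes $I^d$, $I\in\mathcal I$, and let $\mathcal X=\overline O$. The set $O$ contains the open diagonal, and each of its open cubes meets this diagonal. So $O$ is connected.

To check Assumption X-(ii), let $x\in I^d$, $t\in I$ and $\epsilon\le1$. If $\epsilon\le2|I|$, then $\mathcal V(x,\epsilon)\cap I^d$ contains a cube of side $\epsilon/2$. Otherwise $\mathcal V(x,\epsilon)$ contains $[t-\epsilon/2,t+\epsilon/2]^d$, and there are two cases. If $[t-\epsilon/4,t+\epsilon/4]$ avoids the Cantor set, it lies in a gap. If it meets the Cantor set, then $[t-\epsilon/2,t+\epsilon/2]$ contains a Cantor interval longer than $\lambda\epsilon/4$, and hence a gap longer than $a\lambda\epsilon/4$. The assumption follows with $\kappa=a\lambda/8$, and it passes to the closure.

Take $h=\ell_\nu\asymp n^{-1/(2s+d-D)}$, and let $r$ be the largest $\ell_k$ not exceeding $1/(2\log(1/h))$. For large $n$, we have $h<r\le\lambda$ and $r\asymp1/\log n$. Define $g_1$ by (8), keeping only the intervals $K\subset[0,r]$, and put $g_2(z)=-g_1(z_1)$. Then (7) still holds.

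The sum $g_1+g_2$ vanishes on $I^d$ unless $I$ meets the interior of a retained $K$, and in that case $|I|\le h$. This is clear if $I$ is a gap. If $I=[u-e^{-1/u},u]$, it follows from $u\le2r$ and $e^{-1/(2r)}\le h$. Hence (9) holds.

The values of $g_1$ on the middle gaps of $[0,r]$ and of $[0,1]$ differ by $(r/h)^Dh^s/2$. Both gaps have $P_T$-measure at least $cr^d$. Therefore

$$|g_1|_*\ge c\,r^{d+D}h^{s-D}\ge c\,r_n(D)(\log n)^{-d-1},$$

and Lemma 6.5 ends the proof. □

## References

[1] Bélisle, C. (1998). Slow Convergence of the Gibbs Sampler. *Canadian Journal of Statistics*, 26, 629–641.

[2] Fan, Y., & Guerre, E. (2015). Multivariate Local Polynomial Estimators: Uniform Boundary Properties and Asymptotic Linear Representation. Working Paper, version of July 2015.

[3] Ferrere, B., Gamboa, F., & Loubes, J.-M. (2026). Minimax Additive Regression under Unknown Dependent Designs. arXiv:2609.39212.

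[4] Horowitz, J., Klemelä, J., & Mammen, E. (2006). Optimal Estimation in Additive Regression Models. *Bernoulli*, 12, 271–298.

[5] Kong, E., Linton, O., & Xia, Y. (2010). Uniform Bahadur Representation for Local Polynomial Estimates of M-regression and its Application to the Additive Model. *Econometric Theory*, 26, 1529–1564.

[6] Lee, Y.K., Mammen, E., Nielsen, J.P., & Park, B.U. (2015). Asymptotics for In-Sample Density Forecasting. *The Annals of Statistics*, 43, 620–651.

[7] Linton, O., & Nielsen, J.P. (1995). A Kernel Method of Estimating Structured Nonparametric Regression Based on Marginal Integration. *Biometrika*, 82, 93–100.

[8] Mammen, E., Linton, O., & Nielsen, J. (1999). The Existence and Asymptotic Properties of a Backfitting Projection Algorithm under Weak Conditions. *The Annals of Statistics*, 27, 1443–1490.

[9] Newey, W.K., Powell, J.L., & Vella, F. (1999). Nonparametric Estimation of Triangular Simultaneous Equations Models. *Econometrica*, 67, 565–603.

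[10] Salli, A. (1991). On the Minkowski Dimension of Strongly Porous Fractal Sets in $\mathbb R^n$. *Proceedings of the London Mathematical Society*, 62, 353–372.

[11] Stein, E.M. (1970). *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press.

[12] Stone, C.J. (1985). Additive Regression and Other Nonparametric Models. *The Annals of Statistics*, 13, 689–705.

[13] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer.

[14] Wahl, M. (2014). A Theory of Nonparametric Regression in the Presence of Complex Nuisance Components. arXiv:1403.1088.

[15] Whitney, H. (1935). A Function Not Constant on a Connected Set of Critical Points. *Duke Mathematical Journal*, 1, 514–517.
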